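\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myCo}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\RS}{R_{\mathcal{S}}(\hat{\mathcal{L}})}

\begin{document}
\title{The Last Layer Suffices: A Short Proof of the LocalDrop Bound for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In deep learning, complexity bounds often serve as templates for regularizers. The LocalDrop method of Lu et al.\ is built on a bound for the empirical local Rademacher complexity of networks with dropout, which was derived by a recursion over layers with a singular value decomposition and a contraction inequality at each step. We prove this bound in a few lines from the output layer alone. After the loss of the zero prediction is subtracted, the Cauchy--Schwarz inequality bounds the complexity by $\sqrt{k(k-1)\delta^L}$, where $k$ is the number of classes and $\delta^L$ bounds the second moment of the output. This is at most the first term of the LocalDrop bound, and all its other terms are nonnegative. The same argument covers fully-connected networks (FCNs) and convolutional neural networks (CNNs). For one-hot labels it gives $\sqrt{2\delta^L}$, which we show is optimal within a factor of two at every sample size, even when all weight matrices have rank two.
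\end{abstract}
}

\maketitle

\section{Introduction}

Deep networks often have enough parameters to fit arbitrary labels \cite{zhang}, so they are commonly trained with regularization. Dropout \cite{dropout} masks individual units at random, and DropBlock \cite{dropblock} masks contiguous regions of a feature map. One way to design such methods is to bound the Rademacher complexity \cite{bm} of the network class and then penalize the quantities that appear in the bound.

Lu, Xu, Du, Ishida, Zhang and Sugiyama \cite{lu} took this route with the local Rademacher complexity \cite{bbm}. Their main result \cite[Theorem 1]{lu} concerns ReLU networks with dropout whose $l$-th layer has empirical second moment at most $\delta^l$. It bounds the complexity of the cross-entropy loss class in terms of these moments, the keep rates, and the tail sums of the singular values of the weight matrices. Their proof removes the loss by contraction and introduces an auxiliary complexity for vector-valued functions. It then splits each weight matrix into a leading part and a tail, estimates the two separately, passes through the mask and the activation with a further contraction, and unrolls the resulting recursion. CNNs receive a second argument based on Young's convolution inequality. We know of no other proof.

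We show that all of these steps can be omitted. The loss of the zero prediction does not depend on the network, so subtracting it leaves the complexity unchanged. What remains is at most a constant times the norm of the output, and that norm is controlled by hypothesis. Only the triangle and Cauchy--Schwarz inequalities are needed. The resulting estimate implies the theorem of \cite{lu} with its original constants, for all binary label vectors and every value of its truncation parameter. It also shows that the keep rates and singular values can be deleted from that theorem. A separate example, which the proof does not use, shows that examining the hidden layers cannot gain more than a factor of two for one-hot labels in the worst case.

\section{Related Works}

We recall the closest bounds and the sources of the elementary ideas used below.

\subsection{Regularizations from Complexity Bounds}

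Gao and Zhou \cite{gao} studied the effect of dropout on the Rademacher complexity, and Zhai and Wang \cite{zhai} used a complexity bound to adapt the dropout rates. Bartlett, Bousquet and Mendelson \cite{bbm} developed risk bounds from local Rademacher averages, including estimates for kernel classes in terms of the eigenvalues of the Gram matrix. Xu, Liu, Tao and Xu \cite{xu} split the spectrum of a linear multi-label predictor into a leading part and a tail, and penalized the tail. LocalDrop \cite{lu} applies such a split in every layer of a network.

\subsection{Elementary Estimates for Neural Networks}

It is folklore that Cauchy--Schwarz bounds a localized complexity by its empirical radius; see \cite[proof of Lemma 3.5]{banerjee} for a recent use. Lu et al.\ themselves use a radius estimate for the leading spectral part of each layer, and this is the step of their proof closest to ours. Yang et al.\ \cite{yang} work on a ball in parameter space, where, after contraction, they center at a fixed network and bound the remainder in absolute value. For one-hot labels, the cross-entropy is known to be $\sqrt2$-Lipschitz in the logits \cite[Appendix G]{gonon}. We prove the estimate we need directly, for all binary labels. Our lower bound adapts the triangular interpolation construction of Zhang et al.\ \cite{zhang}. The contribution here is the observation that one radius estimate, applied to the centered loss, already gives the whole of each bound in \cite{lu}.

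\section{Complexity Bounds}

We work in the setting of \cite{lu}, where superscripts index layers. Fix a sample $\mathcal{S}=\{(\bx_i,\by_i)\}_{i=1}^n$ with $\bx_i\in\mathbb{R}^d$ and $\by_i\in\{0,1\}^k$. A label is \emph{one-hot} if exactly one of its entries is $1$. An FCN with $L$ layers has widths $k^0=d,k^1,\dots,k^L=k$, weight matrices $\bW^l\in\mathbb{R}^{k^l\times k^{l-1}}$, and Bernoulli masks $\br^l\in\{0,1\}^{k^l}$ with keep rates $\pmb\theta^l=\mathbb{E}\,\br^l$. Starting from $f^0=\bx$, it computes
\begin{equation}\label{layer}
f^l(\bx;\bW,\br)=\bW^l\big(\br^{l-1}\odot\phi(f^{l-1}(\bx;\bW,\br))\big),
\end{equation}
where $\phi$ is the ReLU and $\odot$ is the entrywise product. Its prediction is the average over the masks,
\begin{equation}\label{mean}
f(\bx)=\mathbb{E}_{\br}\,f^L(\bx;\bW,\br).
\end{equation}
A prediction $\bz\in\mathbb{R}^k$ incurs the cross-entropy loss
\begin{equation}\label{loss}
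\ell(\bz,\by)=-\sum_{j=1}^k y_j\log\frac{e^{z_j}}{\sum_{a=1}^k e^{z_a}}.
\end{equation}
We write $\be_1,\dots,\be_k$ for the standard basis of $\mathbb{R}^k$.

\subsection{Local Complexity of FCNs}

In \cite{lu}, a class is localized by requiring each of its networks to satisfy
\begin{equation}\label{moment}
\frac1n\sum_{i=1}^n\mathbb{E}_{\br}\|f^l(\bx_i;\bW,\br)\|_2^2\le\delta^l
\end{equation}
for $l=1,\dots,L$.

\begin{myDef}
Let $\mathcal{F}$ be a nonempty class of networks, $\hat{\mathcal{L}}$ its loss class, and $\epsilon_1,\dots,\epsilon_n$ independent uniform signs. Set
\begin{equation}\label{rad}
\RS=\mathbb{E}_{\epsilon}\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\epsilon_i\,\ell(f(\bx_i),\by_i).
\end{equation}
When $\mathcal{F}$ is restricted by Eq.~\ref{moment}, this is called the empirical local Rademacher complexity.
\end{myDef}

Our estimate needs the restriction only at the output.

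\begin{myTheo}\label{main}
Suppose that every network in $\mathcal{F}$ satisfies Eq.~\ref{moment} for $l=L$. Then
\begin{equation}\label{T1}
\RS\le C\sqrt{\delta^L},\qquad C=\sqrt{k(k-1)}.
\end{equation}
If all labels are one-hot, one may take $C=\sqrt2$. Both statements hold for arbitrary random maps $f^L$ into $\mathbb{R}^k$, whether or not they have the form of Eq.~\ref{layer}.
\end{myTheo}

The complete proof is in Section~\ref{proofmain} of the Appendix. To state the LocalDrop bound, let $\sigma_1^l\ge\sigma_2^l\ge\cdots$ be the singular values of $\bW^l$, and abbreviate their tail sum by
\begin{equation}
\tau_h^l=\sum_{j=h+1}^{\mathrm{rank}(\bW^l)}\sigma_j^l .
\end{equation}

\begin{myCo}[Theorem 1 of Lu et al.]\label{fcn}
Suppose that the input data have Frobenius norm $\|\bx\|_{\mathrm F}\le B$ and that the FCNs in $\mathcal{F}$ satisfy Eq.~\ref{moment} in every layer. Then, for every $h$ with $0\le h\le\mathrm{rank}(\bW^l)$,
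\begin{equation}\label{C1}
\begin{aligned}
&\RS\le k\Big[\sqrt{\delta^L}+\frac Bn2^{L-1}\prod_{i=1}^L\big(\|\pmb\theta^{i-1}\|_2\,\tau_h^i\big)\\
&\quad+\sum_{i=2}^L2^{i-1}\sqrt{\delta^{L-i+1}}\prod_{j=1}^{i-1}\big(\|\pmb\theta^{L-j}\|_2\,\tau_h^{L-j+1}\big)\Big].
\end{aligned}
\end{equation}
\end{myCo}

Indeed, $C\le k$ and every term in the bracket is nonnegative. As in \cite{lu}, the right side of Eq.~\ref{C1} mentions weights that vary over the class. The corollary holds whether the tail sums and keep rates are read as upper bounds over $\mathcal{F}$ or as their values at any one network. The bound without dropout \cite[Corollary 1]{lu} is Eq.~\ref{C1} with the factors $\|\pmb\theta^l\|_2$ removed, and it follows for the same reason.

The proof does not rely on any intermediate step of \cite{lu}, which is useful because one of those steps fails as written. Their estimate of the leading spectral part replaces $\mathbb{E}_\epsilon\sup\|\frac1n\sum_i\epsilon_i\bv_i\|_2$ by $\sup\|\frac1n\sum_i\bv_i\|_2$, where $\bv_i$ is that part's output on the $i$-th example. For a single network with $n=2$ and $\bv_1=-\bv_2\ne\mathbf{0}$, the first quantity is positive and the second is zero. Our argument takes absolute values term by term, so this issue does not arise.

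\subsection{An Extension to CNNs}

In the CNNs of \cite{lu}, $\bW^l$ is a $p^l\times q^l$ kernel, the matrix product in Eq.~\ref{layer} becomes a convolution, and the masks come from DropBlock with keep rate matrices $\hat{\pmb\theta}^l$. Norms are taken entrywise, and the output is read as a vector of $k$ logits. Theorem~\ref{main} assumes nothing about the architecture or the law of the masks, so it applies unchanged.

\begin{myCo}[Theorem 2 of Lu et al.]\label{cnn}
Suppose that $\|\bx\|_{\mathrm F}\le B$, that $p^lq^l\le S^l$, and that the CNNs in $\mathcal{F}$ satisfy Eq.~\ref{moment} in every layer. For $0\le h\le\mathrm{rank}(\bW^l)$, put $A^l=\sqrt{S^l}\,\|\hat{\pmb\theta}^{l-1}\|_2\,\tau_h^l$. Then
\begin{equation}\label{C2}
\begin{aligned}
&\RS\le k\Big[\sqrt{\delta^L}+\frac Bn2^{L-1}\prod_{i=1}^LA^i\\
&\quad+\sum_{i=2}^L2^{i-1}\sqrt{S^{L-i+1}\delta^{L-i+1}}\prod_{j=1}^{i-1}A^{L-j+1}\Big].
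\end{aligned}
\end{equation}
\end{myCo}

Once more the right side is $k\sqrt{\delta^L}$ plus nonnegative terms. So are the bound without DropBlock \cite[Corollary 2]{lu} and the bound for multiple channels \cite[Section 3.4]{lu}. Theorem~\ref{main} therefore implies these as well.

\subsection{Tightness of the Bound}

Neither Eq.~\ref{T1} nor Eq.~\ref{C1} tends to zero as $n$ grows. One might hope that a finer analysis of the layers would give such decay when the tail sums are small. Under the stated hypotheses this is impossible, even when the tail sums vanish.

\begin{myTheo}\label{lower}
Let $n\ge1$, $k\ge2$, $L\ge2$ and $B,\delta^1,\dots,\delta^L>0$. There are a sample of size $n$ with one-hot labels and $\|\bx\|_{\mathrm F}\le B$, and a finite class of FCNs with a common architecture and all keep rates equal to $1$, such that Eq.~\ref{moment} holds in every layer, every weight matrix has rank two, and
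\begin{equation}\label{T2a}
\RS\ge\tfrac12\sqrt{2\delta^L}.
\end{equation}
With labels in $\{0,1\}^k$ in place of one-hot labels, the same conditions can be met with
\begin{equation}\label{T2b}
\RS\ge\tfrac12\sqrt{k(k-1)\delta^L}-\tfrac12(k-1)\log k.
\end{equation}
\end{myTheo}

The construction is given in Section~\ref{prooflower} of the Appendix. For these classes and $h=2$, all tail sums are zero. Hence the term $\sqrt{\delta^L}$ in Eq.~\ref{C1} cannot be replaced by a decaying one such as $\sqrt{h\delta^L/n}$. Moreover, both constants in Theorem~\ref{main} are within a factor of two of the best possible; for general labels, let $\delta^L\to\infty$ in Eq.~\ref{T2b}. The example has width $n+2$ and places no bound on the leading singular values, so it does not exclude decay under further assumptions on the widths or norms.

\section{Conclusion}

We have proved the LocalDrop bounds for FCNs and CNNs by one elementary estimate at the output layer, with no contraction inequality, matrix decomposition or induction on the depth. The estimate uses fewer hypotheses, gives a smaller bound, and has constants that are optimal within a factor of two. It also shows that the terms from which the LocalDrop regularizer was extracted are not needed for the inequality to hold. This leaves the experimental findings of \cite{lu} untouched, but a complexity bound that explains them would have to use more than second moments, keep rates and tail sums.

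\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

\begin{proof}
Let $\bz\in\mathbb{R}^k$, and let $\by\in\{0,1\}^k$ have $m$ ones. By Eq.~\ref{loss},
\begin{equation*}
\ell(\bz,\by)-\ell(\mathbf{0},\by)=m\log\Big(\frac1k\sum_{a=1}^ke^{z_a}\Big)-\langle\by,\bz\rangle .
\end{equation*}
The logarithm lies between $\min_az_a$ and $\max_az_a$, so
\begin{equation}\label{point}
|\ell(\bz,\by)-\ell(\mathbf{0},\by)|\le\max_a|\langle m\be_a-\by,\bz\rangle|\le C\|\bz\|_2 .
\end{equation}
The last step is Cauchy--Schwarz. Indeed, $\|m\be_a-\by\|_2^2$ equals $m(m-1)$ if $y_a=1$, and equals $m(m+1)$ if $y_a=0$, in which case $m\le k-1$. Either value is at most $k(k-1)$, and at most $2$ when $m=1$.

The sum $\sum_i\epsilon_i\ell(\mathbf{0},\by_i)$ has mean zero and does not depend on $f$. Subtracting it in Eq.~\ref{rad} gives
\begin{align*}
\RS&=\mathbb{E}_\epsilon\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\epsilon_i\big[\ell(f(\bx_i),\by_i)-\ell(\mathbf{0},\by_i)\big]\\
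&\le C\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\mathbb{E}_{\br}\|f^L(\bx_i;\bW,\br)\|_2\\
&\le C\sqrt{\delta^L}.
\end{align*}
The first inequality uses Eq.~\ref{point} and the triangle inequality in Eq.~\ref{mean}. The second uses Cauchy--Schwarz for the average over $i$ and $\br$, followed by Eq.~\ref{moment} for $l=L$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

\begin{proof}
Take $d=2$ and $\bx_i=\beta(i,1)^T$, with $\beta>0$ small enough that $\sum_i\|\bx_i\|_2^2\le B^2$. Let $\bW^l=\eta I_2$ for $1\le l\le L-2$, and let $\bW^{L-1}$ have the rows $\eta(1,1-j)$ for $j=1,\dots,n+2$. These matrices have rank two. Choose $\eta>0$ small enough that Eq.~\ref{moment} holds for all $l<L$.

On input $\bx_i$, the $j$-th unit of layer $L-1$ has activation $\kappa\,\phi(i-j+1)$, where $\kappa>0$ does not depend on $i$ or $j$. The last two units vanish on the sample. The matrix $(\phi(i-j+1))_{i,j\le n}$ is lower triangular with unit diagonal, as in \cite{zhang}. Hence, for any reals $t_1,\dots,t_n$, there are $c_1,\dots,c_n$ with
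\begin{equation*}
\kappa\sum_{j=1}^nc_j\,\phi(i-j+1)=t_i,\qquad i=1,\dots,n.
\end{equation*}
Given a unit vector $\bu\in\mathbb{R}^k$, pick $\bv$ linearly independent of $\bu$ and set
\begin{equation*}
\bW^L=[\,c_1\bu,\ \dots,\ c_n\bu,\ \bu,\ \bv\,].
\end{equation*}
This matrix has rank two, and $f(\bx_i)=t_i\bu$ for all $i$. Write $s=\sqrt{\delta^L}$. If all $|t_i|\le s$, then Eq.~\ref{moment} also holds for $l=L$.

Now give all examples the same label $\by$, and fix $s'\in[-s,s]$. Let $\mathcal{F}$ contain one such network for each choice of $(t_1,\dots,t_n)\in\{s,s'\}^n$. In Eq.~\ref{rad}, choose $t_i=s$ when $\epsilon_i=1$ and $t_i=s'$ otherwise. This yields
\begin{equation}\label{twopoint}
\RS\ge\tfrac12\big[\ell(s\bu,\by)-\ell(s'\bu,\by)\big].
\end{equation}

For Eq.~\ref{T2a}, take $\by=\be_1$, $\bu=(\be_2-\be_1)/\sqrt2$ and $s'=-s$. The vectors $s\bu$ and $-s\bu$ differ by a swap of coordinates, so their softmax denominators agree. The bracket in Eq.~\ref{twopoint} therefore equals $\sqrt2\,s$.

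For Eq.~\ref{T2b}, take $\by=(1,\dots,1,0)^T$, $s'=0$ and
\begin{equation*}
\bu=\frac{(k-1)\be_k-\by}{\sqrt{k(k-1)}}.
\end{equation*}
Since $\log\sum_ae^{z_a}\ge z_k$, we have
\begin{equation*}
\ell(s\bu,\by)\ge\langle(k-1)\be_k-\by,\,s\bu\rangle=s\sqrt{k(k-1)}.
\end{equation*}
Together with $\ell(\mathbf{0},\by)=(k-1)\log k$ and Eq.~\ref{twopoint}, this proves Eq.~\ref{T2b}.
\end{proof}

\end{document}
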